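# Limits of Differentiable Leave-one-out Bounds for Support Vector Machines with the RBF Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based model selection for support vector machines (SVM) calls for a differentiable bound of the leave-one-out (loo) error. Chung et al. (2003) obtained one for L1-SVM from the optimal objective value, and showed by examples that several competing bounds have kinks. We show that, within a broad class of criteria, their choice was forced. Consider any locally Lipschitz formula in the multipliers, slacks, and bias that ignores non-support vectors. Suppose it is differentiable in the kernel width for all data sets in all dimensions. Then, for both L1- and L2-SVM, it depends on the data only through the optimal value, on every model that has a free support vector and whose decision function passes both margins.

Two consequences follow when the radius enters as a fixed upper bound. On these models, no differentiable loo bound in the class improves the radius margin bounds by more than a factor 81/16 (L1-SVM) or 4 (L2-SVM), up to an additive term depending only on the radius bound and $C$. Moreover, no loo bound in the class is twice differentiable. For L1-SVM models with zero slacks, we extend the characterization to arbitrary functions of the support vectors whose values and derivatives depend continuously on the data.

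## 1 Introduction

The accuracy of a support vector machine (Vapnik, 1998) with the RBF kernel depends on a penalty parameter $C$ and a width $\sigma$. One way to choose them is to minimize an upper bound of $loo$, the number of leave-one-out errors. Many bounds are known, but few are differentiable in the parameters. This paper explains why.

We start with the formulation. A data set $S$ consists of points $x_1,\dots,x_l\in R^n$ and labels $y_i\in\{1,-1\}$, with both labels present. The dimension $n$ is arbitrary, and we regard $R^n$ as a subspace of $R^{n+1}$. Points are distinct unless stated otherwise. Write
$$s=\frac1{2\sigma^2},\qquad D_{ij}=\|x_i-x_j\|^2,\qquad K_{ij}=K(x_i,x_j)=e^{-sD_{ij}}.$$
Let $a_i=y_i\alpha_i$ and $\tilde K=K+\lambda I$, and let $e$ be the vector of ones. Twice the optimal value of the SVM is
$$
\begin{aligned}
W=\max_\alpha\quad&2e^T\alpha-a^T\tilde Ka\\
\text{subject to}\quad&0\le\alpha_i\le\bar C,\quad e^Ta=0.
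\end{aligned}\tag{1.1}
$$
Here $(\lambda,\bar C)$ is $(0,C)$ for L1-SVM, $(1/C,\infty)$ for L2-SVM, and $(0,\infty)$ for the hard-margin SVM. The decision function and the slacks are
$$f(x)=\sum_ia_iK(x_i,x)+b,\qquad \xi_i=\max(0,1-y_if(x_i)).$$
A support vector ($\alpha_i>0$) is *free* if $\alpha_i<\bar C$, and *bounded* otherwise. With $\|w\|^2=a^TKa$, we have $W=\|w\|^2+2C\sum_i\xi_i$ for L1-SVM and $W=\|w\|^2+C\sum_i\xi_i^2$ for L2-SVM.

The squared radius of the data in the feature space is
$$R^2=\max\{1-\beta^TK\beta\mid\beta\ge0,\ e^T\beta=1\}.$$
Building on (Vapnik and Chapelle, 2000), Chung et al. (2003) derived the radius margin bounds
$$loo\le\Big(4R^2+\frac1C\Big)W\quad\text{(L1-SVM)},\qquad loo\le\Big(4R^2+\frac2C\Big)W\quad\text{(L2-SVM)}.\tag{1.2}$$
To reach the first one, they replaced $e^T\alpha$ by the larger but differentiable quantity $W$. Their examples show that three other candidates for L1-SVM are not differentiable, and that the radius margin bounds are not twice differentiable.

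The same difficulty appears with other criteria. The $\xi\alpha$ bound (Joachims, 2000), GACV (Wahba et al., 2000), and the span estimate (Vapnik and Chapelle, 2000) can jump as the parameters vary. Chapelle et al. (2002) made the span estimate continuous by smoothing it; see also (Gold and Sollich, 2003). Differentiability of loo bounds for regression is discussed in (Chang and Lin, 2005). Later methods differentiate a validation loss at parameters where the set of support vectors is stable (Keerthi et al., 2007; Bertrand et al., 2022). A separate line of work finds the optimal generalization bounds expressed through the margin (Hanneke and Kontorovich, 2021), taking that form of bound as given. To our knowledge, earlier negative results on differentiability concern individual formulas, and leave open whether a better formula exists.

We address three questions.

1. *Which formulas in the SVM solution are differentiable?*

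   Section 2 considers locally Lipschitz formulas in $(\alpha,\xi,b)$ that ignore non-support vectors. If such a formula is differentiable in $\sigma$ for all data sets, it is a function of $W$ and the parameters. This holds on all *proper* models: those with a free support vector, $\sup f>1$, and $\inf f<-1$.

2. *Does it help to use the kernel matrix of the support vectors?*

   Section 3 shows that it does not help for L1-SVM models with $\xi=0$, if the criterion and its derivative must depend continuously on the data.

3. *How much tighter or smoother than (1.2) can a bound be?*

   Section 4 holds an upper bound on the radius fixed. Among the differentiable formulas of Section 2, the bounds (1.2) are then optimal on every proper model, up to a constant factor and an additive term. No formula of that kind is both a loo bound and twice differentiable.

Section 5 discusses the assumptions. The longer proofs are in the appendices.

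## 2 Differentiable Criteria for L1-SVM and L2-SVM

Throughout, $C$ is fixed, so only differentiability in $s$ is ever assumed. We first collect some standard facts. If $U$ is the set of bounded support vectors, the optimality conditions give
$$(\tilde Ka)_i+b=\begin{cases}y_i&\text{if $i$ is free},\\ y_i(1-\xi_i)&\text{if }i\in U.\end{cases}\tag{2.1}$$
Multiplying by $a_i$ and summing yields
$$W=e^T\alpha+C\sum_{i\in U}\xi_i.\tag{2.2}$$
With (1.1), this shows that $W/2\le e^T\alpha\le W$. We also use four properties.

**(P1)** $K$ is positive definite (Micchelli, 1986), so $\alpha$ is unique and continuous in $(D,s)$. Having a free support vector is an open condition, under which $b$ and $\xi$ are also unique and continuous. Since the maximizer in (1.1) is unique and the constraints do not involve $K$, the value $W$ is continuously differentiable (Bonnans and Shapiro, 1998, Theorem 4.1), with $\partial W/\partial K_{ij}=-2a_ia_j$ for $i<j$.

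**(P2)** Adding points cannot decrease $W$. If $W$ is unchanged, the old multipliers are unchanged and the new ones are zero. This happens when all new points satisfy $yf(x)\ge1$.

**(P3)** Shortening distances within classes and lengthening distances between classes cannot increase $W$, because each $y_iy_jK_{ij}$ can only grow. If every distance changes, $W$ strictly decreases.

**(P4)** If the points are affinely independent, $a\ne0$, and $e^Ta=0$, then
$$\nabla f(x_i)=2s\sum_{j\ne i}a_jK_{ij}(x_j-x_i)\ne0\qquad\text{for every }i.$$

A *solution criterion* is a quantity
$$\Phi(S,s)=F(s,y,b,\alpha,\xi),$$
where $F$ is given for every $l$ and satisfies three conditions:

- it is locally Lipschitz in $(s,b,\alpha,\xi)$;
- it does not depend on the order of the indices;
- it is unchanged when an index with $\alpha_i=\xi_i=0$ is deleted.

The formula may contain $C$ and other fixed numbers, such as a number $\rho$ standing for $R^2$. With $\rho$ in place of $R^2$, the class includes (1.2) and all the L1-SVM candidates of Chung et al. It also includes every sum $\sum_ig(\alpha_i,\xi_i)$ with $g$ locally Lipschitz and $g(0,0)=0$, and hence smoothings of this form of the $\xi\alpha$ bound and GACV.

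We call $\Phi$ *differentiable* if, for every data set $S$, the function $\Phi(S,\cdot)$ is differentiable at each $s$ where there is a free support vector. Thus nothing is required where $b$ may be ambiguous. *Twice differentiable* is defined in the same way.

We call $S$ *proper* at $s$ if it has a free support vector and $f$ takes values above $1$ and below $-1$. This is an open condition. It holds, for example, if there is a free support vector and each class has a training point with $y_if(x_i)>1$.

**Theorem 1** *Consider L1-SVM or L2-SVM. For every differentiable solution criterion $\Phi$, there is a function $G$ such that*
$$\Phi(S,s)=G(W(S,s),s)$$
*whenever $S$ is proper at $s$.*

Conversely, by (2.2) and (P1), every continuously differentiable $G$ gives a differentiable solution criterion.

The idea of the proof is to add a point exactly on the margin. It is a support vector on only one side of the current $s$, so it creates a kink in the solution. Its position controls the direction of the kink, and the differences between these directions span all changes of the solution that preserve $W$. The formula $F$ cannot see this position, so it must be insensitive to all such changes.

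To make this precise, fix $s$ and $y$. Let $\mathcal D$ be the set of matrices $D$ that come from affinely independent points. It is an open convex cone, since it corresponds linearly to the positive definite Gram matrices of the vectors $x_i-x_l$, $i<l$. Define the open set
$$\Omega=\{D\in\mathcal D\mid\text{there is a free support vector and }\sup|f|>1\}.$$
The *pattern* of $D$ is the partition of the indices into non-support, free, and bounded ones. We call $D$ *regular* if the pattern is constant near $D$. A function is *level-constant* at $D$ if it is constant on the part of $\{W=W(D)\}$ in some neighborhood of $D$.

**Lemma 1** *A differentiable solution criterion is level-constant at every regular point of $\Omega$.*

The next two lemmas hold for all three SVMs in (1.1). The first passes across changes of pattern. The second compares distant data sets, possibly of different sizes.

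**Lemma 2** *A continuous function on $\Omega$ that is level-constant at every regular point is level-constant at every point.*

**Lemma 3** *Let $\Phi$ be a function of $(y,D)$ that is continuous on data sets with a free support vector. Suppose it is unchanged by reordering and by adding a point with $yf(x)>1$. Suppose also that, for every label vector, it is level-constant throughout $\Omega$. Then $\Phi(S)=\Phi(S')$ for all proper $S,S'$ with $W(S)=W(S')$. For the hard-margin SVM, $S$ and $S'$ need not be proper.*

The proofs are in Appendices A–C. A solution criterion has the required continuity by (P1), so the three lemmas prove Theorem 1.

## 3 Criteria Using the Kernel Matrix

Span estimates use the positions of the support vectors, so Theorem 1 does not cover them. We now allow any dependence on these positions. In exchange, the derivative must be stable under perturbation of the data, including when two training points merge.

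**Theorem 2** *Consider L1-SVM. Let $\Phi$ be a function of $(y,D,s)$ that does not depend on the order of the points. Assume it is defined for all data sets in all dimensions, with repeated points allowed, and that*

1. *deleting a point whose multiplier is zero in some optimal $\alpha$ does not change $\Phi$;*
2. *$\Phi$ and $\partial\Phi/\partial s$ are continuous in $(D,s)$.*

*Then there is a function $G$ such that $\Phi(S,s)=G(W(S,s),s)$ whenever there is an optimal solution with $\xi=0$.*

The proof is in Appendix D. Its mechanism differs from that of Theorem 1. Two points on the margin at distance $\varepsilon$ can exchange the role of support vector while $s$ changes by only $O(\varepsilon)$. A criterion with a continuous derivative therefore cannot distinguish them to first order.

The case $\xi=0$ is relevant in practice. In Table 4.3 of (Chung et al., 2003), minimizing $(R^2+1/C)W$ selects a model with no bounded support vectors on seven of the eight problems.

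## 4 How Tight and How Smooth a Bound Can Be

The radius is not determined by the SVM solution, so we treat it as a number supplied to the formula. Fix $0<\rho<1$. We call $\Phi$ a *loo bound for $\rho$* if $loo\le\Phi$ on every proper data set with $R^2\le\rho$. By (1.2),
$$B_1=\Big(4\rho+\frac1C\Big)W\qquad\text{and}\qquad B_2=\Big(4\rho+\frac2C\Big)W$$
are differentiable loo bounds for $\rho$, for L1- and L2-SVM respectively.

By Theorem 1, a differentiable bound assigns to each proper data set the same value as to the worst proper data set with the same $W$. We therefore need a bad example for each value of $W$. Define
$$\omega=\max_{0\le\alpha\le\bar C}\big(2\alpha-(\rho+\lambda)\alpha^2\big)=\begin{cases}1/\rho&\text{for L1-SVM with }\rho C\ge1,\\ 2C-\rho C^2&\text{for L1-SVM with }\rho C<1,\\ 1/(\rho+1/C)&\text{for L2-SVM.}\end{cases}$$

**Lemma 4** *Let $s>0$, let $m\ge0$ be even, and let $W_0>m\omega+2/\rho$. There is an affinely independent proper data set with*
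$$W=W_0,\qquad R^2\le\rho,\qquad loo\ge m.$$
*If $m=0$, it has at least four points and all are free. For L1-SVM with $\rho C\ge1$, it has $\xi=0$.*

The construction is in Appendix E. It starts from the regular simplex, the classical extremal configuration for margin bounds (Vapnik, 1998). Two added clusters make the model proper and adjust $W$ exactly.

**Theorem 3** *Let $\Phi$ be a differentiable solution criterion and a loo bound for $\rho$. On every proper data set with $R^2\le\rho$,*
$$\Phi\ge\frac{W-2/\rho}{\omega}-2.\tag{4.1}$$
*In particular,*
$$\Phi\ge\frac{16}{81}B_1-4-\frac2{\rho C}\quad\text{(L1-SVM)},\qquad \Phi\ge\frac14B_2-4-\frac2{\rho C}\quad\text{(L2-SVM)}.\tag{4.2}$$
*If instead $\Phi$ satisfies the assumptions of Theorem 2, $\rho C\ge1$, and $loo\le\Phi$ on all data sets with $\xi=0$ and $R^2\le\rho$, then $\Phi\ge\rho W-4$ on these data sets.*

**Proof.** If $W\le2/\rho$, then (4.1) follows from $\Phi\ge0$. Otherwise, take the largest even $m$ with $m\omega<W-2/\rho$. By Theorem 1, $\Phi$ has the same value as on the data set of Lemma 4 with $W_0=W$. Hence $\Phi\ge m$, which gives (4.1).

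In all cases $1/\omega\le\rho+1/C$, so $2/(\rho\omega)+2\le4+2/(\rho C)$. For L2-SVM, $(4\rho+2/C)\omega\le4$. For L1-SVM, put $u=\rho C$. Then
$$\Big(4\rho+\frac1C\Big)\omega=\begin{cases}4+1/u\le5&\text{if }u\ge1,\\(4u+1)(2-u)\le81/16&\text{if }u<1.\end{cases}$$
This proves (4.2). The last assertion follows in the same way from Theorem 2, with $\omega=1/\rho$. $\square$

Theorem 3 applies even to data sets that are easy to classify. On the line, take the points $\pm h$ and any number of points with $\sigma/2\le|x|\le\sigma$, all labeled by their signs. Use L1-SVM with $C=2/(1-K(h,-h))$ and $\rho=1-e^{-2}$. For small $h$,
$$f(x)=\frac{K(h,x)-K(-h,x)}{1-K(h,-h)},$$
and only $\pm h$ are support vectors. Counting support vectors gives $loo\le2$. However, the model is proper, $R^2\le\rho$, and $W=C\to\infty$ as $h\to0$. The right-hand side of (4.1) thus tends to infinity, so the loss caused by differentiability is unbounded.

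We next consider the second derivatives needed for Newton's method.

**Theorem 4** *For L1-SVM or L2-SVM, a twice differentiable solution criterion has, at each $s$, the same value on all proper data sets. Consequently, it is not a loo bound for any $\rho\in(0,1)$.*

The first assertion is proved in Appendix F. The second follows because $m$ in Lemma 4 can be arbitrarily large.

## 5 Discussion and Conclusion

### 5.1 The Role of the Assumptions

Properness cannot be dropped from Theorem 1. For L1-SVM, consider $\chi(\|w\|^2)$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. Since $\|w\|^2=e^T\alpha-C\sum_i\xi_i$, this is a solution criterion. Feature vectors are less than $\sqrt2$ apart, so
$$f(x)-f(x')\ge2\quad\text{implies}\quad\|w\|^2>2.\tag{5.1}$$
Thus, if $\|w\|^2<2$, one class consists entirely of bounded support vectors. In that case $e^T\alpha$ equals $2C$ times the size of the smaller class, so $\|w\|^2=2e^T\alpha-W$ is differentiable. The criterion is therefore differentiable.

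It vanishes on proper data sets, which attain every $W>2$ by Lemma 4. Yet it is close to $1$ on a sufficiently small regular simplex, where $W>2$ if both classes are large. Hence it is not a function of $W$ on all data sets.

It also matters that the criterion is computed from the SVM solution. Add $\tau\sum_i\sqrt{\alpha_i(C-\alpha_i)}$, with $\tau>0$, to the L1-SVM objective in (1.1). The maximizer becomes interior and nondegenerate, so the new value is analytic in $s$. It lies between $W$ and $W+\tau lC/2$, and may replace $W$ in $B_1$. This smooth bound escapes Theorem 4 by solving a different optimization problem.

### 5.2 Remaining Issues

Our proofs add points in new coordinate directions, so they do not cover a formula required to be differentiable in only one fixed dimension. We also have not determined what replaces Theorem 2 when slacks are nonzero, and we do not claim that the constants in (4.2) are best possible.

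Within the classes studied here, a differentiable criterion can combine $W$, the radius, and the parameters in different ways, as Chung et al. did. On the models covered by our theorems, it cannot use any further information from the solution.

## A Proof of Lemma 1

Near a regular point, the non-support vectors can be deleted without changing $f$, $W$, or $\Phi$. The smaller matrix is again regular and in $\Omega$. We therefore assume that all $l$ points are support vectors. If $l=2$, then $W$ is strictly monotone in the only entry $K_{12}$ by (P1), and there is nothing to prove. Let $l\ge3$.

**Step 1: Coordinates for the solution.** Let $z$ consist of the free $a_i$, the slacks $\xi_i$ for $i\in U$, and $b$. Under the constraint $e^Ta=0$, it lies in an affine space $\mathcal A$ of dimension $l$. By (2.2), $W$ is an affine function of $z$. For a tangent vector $\delta z=(\delta a,\delta\xi,\delta b)$, padded with zeros, define
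$$M\delta z=\tilde K\delta a+\delta b\,e+(y_i\delta\xi_i)_{i=1}^l.$$
If $M\delta z=0$, multiplication by $\delta a^T$ gives $\delta a=0$. A free row then gives $\delta b=0$, and so $\delta\xi=0$. Hence $M$ is invertible. By (2.1),
$$a^TM\delta z=\sum_{i\text{ free}}y_i\delta a_i+C\sum_{i\in U}\delta\xi_i=dW(\delta z).\tag{A.1}$$

The solution $z$ is analytic in $(D,s)$ near the given point, and (2.1) gives $\delta z=-M^{-1}(\delta K)a$. The map $\delta K\mapsto(\delta K)a$ on symmetric matrices with zero diagonal is onto $R^l$. Indeed, a vector $v$ orthogonal to its range satisfies $v_i/a_i+v_j/a_j=0$ for all $i\ne j$, which forces $v=0$ when $l\ge3$.

Thus $D\mapsto z$ is a submersion. In particular it is an open map, so $\xi_i>0$ for $i\in U$. For $\zeta=(s,z)$ near the given value, we can choose a data set $S_\zeta$, depending smoothly on $\zeta$, whose solution at $s$ is $z$. Write $F_0(\zeta)=\Phi(S_\zeta,s)$. This function is Lipschitz.

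**Step 2: A point on the margin.** Choose a label $y_0$ such that $y_0f>1$ somewhere. A support vector with this label has $y_0f\le1$, so by (P4) we have $y_0f<1$ somewhere. In sufficiently high dimension, the complement of the affine hull of the data is connected and dense. It therefore contains a point $x_0$ with $f(x_0)=y_0$.

Let $k=(K(x_0,x_i))_{i=1}^l$. Since $\mathcal D$ is open, the vectors $k$ obtained in this way form a nonempty relatively open subset of the hyperplane
$$H=\{k\mid a^Tk=y_0-b\}.$$
Keep all points fixed, and let dots denote derivatives in $s$. Then
$$\mu(k):=\frac{\partial f(x_0)}{\partial s}=\dot a^Tk+\dot b+\frac1s\sum_ia_ik_i\ln k_i.$$
The Hessian of $\mu$ is the nonsingular matrix $\operatorname{diag}(a_i/(sk_i))$. A nonsingular quadratic form cannot vanish on a subspace of dimension $l-1>l/2$. So $\mu$ does not vanish on any nonempty open subset of $H$.

We can thus choose realizable vectors $k^1,\dots,k^l$ that affinely span $H$ and have $\mu\ne0$. Projecting them onto the corresponding hyperplane for nearby $\zeta$ makes them smooth functions of $\zeta$ with the same properties.

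**Step 3: The kink.** Fix one such $k$, and let $S_\zeta^+$ be $S_\zeta$ with $(x_0,y_0)$ added. The following linear equations are of the kind used in incremental training (Cauwenberghs and Poggio, 2001).

Solve (2.1) and the equality constraint for $S^+_\zeta$, treating index $0$ as free. At $s$, this gives the old solution with $a_0=0$. Let $(\delta a,\delta a_0,\delta\xi,\delta b)$ be the difference between the $s$-derivatives of the new and old solutions. Then
$$
\begin{aligned}
\tilde K\delta a+k\,\delta a_0+\delta b\,e+(y_i\delta\xi_i)_i&=0,\\
k^T\delta a+(1+\lambda)\delta a_0+\delta b&=-\mu,\\
e^T\delta a+\delta a_0&=0.
\end{aligned}\tag{A.2}
$$
Let $\kappa$ be the quadratic form of the enlarged matrix $\tilde K$ at $(\delta a,\delta a_0)$. Multiplying the first two equations by this vector gives $\kappa=-\mu\,\delta a_0$. The vector is nonzero, since otherwise a free row gives $\delta b=0$, and then $\mu=0$. Hence $\kappa>0$.

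Put $\epsilon=-\operatorname{sign}(y_0\mu)$ and $\theta=\kappa/|\mu|$, and let $h>0$ be small.

- At $s-\epsilon h$, we have $y_0f(x_0)>1$, so the new point has no effect.
- At $s+\epsilon h$, the enlarged system gives $\alpha_0=\theta h+O(h^2)>0$. All other inequalities remain strict, so this is the optimal solution.

Suppose index $1$ is free. Describe the enlarged solution by $(z,\alpha_0)$, where $z\in\mathcal A$ records $a_1+a_0$ in place of $a_1$. In these coordinates, the criterion is a Lipschitz function $F^+(\zeta,\alpha_0)$ with $F^+(\zeta,0)=F_0(\zeta)$. *The function $F^+$ does not depend on $k$.* By (A.2), the new and old values of $z$ at $s+\epsilon h$ differ by $y_0\theta hJ(k)+O(h^2)$, where
$$J(k)=M^{-1}(\tilde Ke_1-k)$$
and $e_1$ is the first unit vector.

The function $\Phi(S_\zeta^+,\cdot)-\Phi(S_\zeta,\cdot)$ is differentiable at $s$ and vanishes on one side. It is therefore $o(h)$ on the other side. Set $\tau=\theta h$ and $v=\epsilon(1,\dot z)/\theta$, and give $J(k)$ a zero $s$-component. The Lipschitz property lets us discard terms of order $h^2$, so
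$$F^+\big(\zeta+\tau(v+y_0J(k)),\tau\big)-F_0(\zeta+\tau v)=o(\tau)\tag{A.3}$$
for each $\zeta$. The left-hand side is also $O(\tau)$ locally uniformly in $\zeta$.

**Step 4: Comparing the kinks.** Since $F$ is only Lipschitz, we integrate against test functions. We need an elementary fact. Let continuous functions $g_\tau$ converge locally uniformly to a Lipschitz function $g$. Let smooth vector fields $v_\tau$ and smooth functions $\psi_\tau$ converge in $C^1$ to $v$ and $\psi$, with the $\psi_\tau$ supported in a fixed compact set. Then, as $\tau\downarrow0$,
$$\int\psi_\tau(\zeta)\frac{g_\tau(\zeta+\tau v_\tau(\zeta))-g_\tau(\zeta)}{\tau}\,d\zeta\ \longrightarrow\ -\int g\operatorname{div}(\psi v)=\int\psi\,v\cdot\nabla g.\tag{A.4}$$
To see this, substitute $\zeta'=\zeta+\tau v_\tau(\zeta)$ in the first term. The resulting coefficient of $g_\tau$ converges uniformly to $-\operatorname{div}(\psi v)$.

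Multiply (A.3) by $\psi/\tau$ and integrate. Dominated convergence and two applications of (A.4) give
$$\lim_{\tau\downarrow0}\int\psi\,\frac{F^+(\zeta,\tau)-F_0(\zeta)}\tau\,d\zeta=-y_0\int\psi\,J(k)\cdot\nabla F_0.$$
The left-hand side does not depend on $k$. Thus $(J(k^j)-J(k^1))\cdot\nabla F_0=0$ almost everywhere, for each $j$.

These differences span $M^{-1}(a^\perp)$, which by (A.1) is the fixed subspace $\ker dW$. On a convex neighborhood, the Lipschitz function $F_0$ is therefore constant along this subspace. So it is a function of $(W,s)$ there. $\square$

## B Proof of Lemma 2

Use the off-diagonal entries of $K$ as coordinates. We need three facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2): their projections and interiors are semialgebraic, their boundaries have measure zero, and they have finitely many connected components.

By the optimality conditions, $W$ is semialgebraic on the positive definite matrices with unit diagonal, and so is the set of matrices with any given pattern. There are finitely many patterns. Hence the regular matrices form a semialgebraic set of full measure.

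Fix a point of $\Omega$, and choose $i\ne j$ with $a_ia_j\ne0$. By (P1), replacing $K_{ij}$ by $W$ is a local semialgebraic $C^1$ change of coordinates. Take a small open box $I\times P$ in these coordinates, where $I$ is the range of $W$.

By Fubini's theorem, for almost every $c\in I$ the regular points are dense in $\{c\}\times P$. They form finitely many connected components, and the given function is constant on each. It thus takes finitely many values on a dense subset of $\{c\}\times P$. Being continuous, it is constant on this connected set. Continuity extends the conclusion to every $c\in I$. $\square$

## C Proof of Lemma 3

Let $W(S)=W(S')=W_0$. Given labels and numbers $0<\eta<L$, let $E^*$ have off-diagonal entries $\eta$ for equal labels and $L$ for different labels. It belongs to $\mathcal D$, because it is realized by the points $\sqrt{\eta/2}\,e_i+\frac12y_i\sqrt{L-\eta}\,e_0$ with orthonormal $e_0,e_1,\dots$. We always take $\eta$ below and $L$ above all squared distances under consideration. By (P3), moving along a segment toward $E^*$ then strictly decreases $W$.

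**Step 1: Reductions.** A small move toward $E^*$ makes the points affinely independent and preserves properness. For the hard-margin SVM, the resulting set is always proper by (P4). By the intermediate value theorem, we can make arbitrarily small such moves on $S$ and $S'$ with equal resulting values of $W$. By continuity of $\Phi$, we may therefore assume that both sets are affinely independent and proper.

For each set, $\{f>1\}$ and $\{f<-1\}$ are nonempty and open. We can add points from these regions while keeping affine independence, increasing the dimension if necessary. So we may assume that $S$ and $S'$ have the same label vector.

**Step 2: A two-parameter family.** Choose two further points $p_\pm$ for $S$, with $\pm f(p_\pm)>1$ and with all $l+2$ points affinely independent. Give them labels $\pm1$, and do the same for $S'$. Call the resulting squared distance matrices $E_{-1}$ and $E_1$. Put $E_0=E^*$, and interpolate linearly to define $E_t\in\mathcal D$ for $-1\le t\le1$.

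Realize $E_t$ by a set $S_t$ and points $p_\pm(t)$ that depend continuously on $t$ in a fixed Euclidean space $X$. By (P3),
$$W(S_t)<W_0\qquad\text{for }|t|<1.\tag{C.1}$$
For $0\le u<1$, put $q_+=(1-u)p_+(t)+up_-(t)$ and $q_-=p_-(t)$. The points of $S_t$ together with $q_\pm$ are affinely independent.

Take orthonormal vectors $e_1,\dots,e_{2N}$ orthogonal to $X$. Let $T(t,u)$ consist of $S_t$, a cluster of $N$ positive points $q_++e_j/N$, and a cluster of $N$ negative points $q_-+e_{N+j}/N$. This data set is also affinely independent.

For large $N$, it is feasible to give each cluster point the multiplier $W_0/N$ and all other points zero. Hence
$$W(T(t,u))\ge4W_0-2W_0^2\big(1-K(q_+,q_-)\big)-\frac{2(1+\lambda)W_0^2}{N}.$$
Fix $u_0<1$ so close to $1$ that $2W_0^2(1-K(q_+,q_-))\le W_0$ at $u=u_0$ for all $t$. For large $N$, the following hold on the rectangle $[-1,1]\times[0,u_0]$.

- At the corners $(\pm1,0)$, all cluster points have $yf>1$. So $W=W_0$ there, and $\Phi$ takes the values $\Phi(S)$ and $\Phi(S')$.
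- On the edge $u=0$, we have $W\le W_0$ by (P3).
- On the other three edges, we have $W\ge W_0$ by (P2) and the choice of $u_0$.

Let $Z$ be the compact subset of the rectangle where $W(T(t,u))=W_0$.

**Step 3: For large $N$, the data sets over $Z$ lie in $\Omega$.** If $|t|=1$, then by (P2) the solution is that of $S$ or $S'$, which is proper. If $|t|<1$, then by (C.1) some cluster point is a support vector. By symmetry and uniqueness, all points of that cluster have the same multiplier. It is at most $W_0/N$, so they are free.

It remains to show that $\sup|f|>1$. Suppose that for arbitrarily large $N$ there is a point of $Z$ with $|t|<1$ and $|f|\le1$ everywhere. Then $|b|\le1$, since $f\to b$ at infinity. Pass to a subsequence along which $t$, $u$, $b$, the multipliers of $S_t$, and the two cluster totals converge, and along which the same cluster is free.

The restrictions of $f$ to $X$ converge to an expansion $f^*$ over $l+2$ affinely independent centers. Its coefficients sum to zero. They are not all zero, because $e^T\alpha\ge W_0/2$. On the free cluster, $yf=1-\lambda\alpha_j\to1$, and the functions $f$ are uniformly Lipschitz because $e^T\alpha\le W_0$. Thus $|f^*|=1$ at the center of that cluster. Since $|f^*|\le1$ on $X$, its gradient vanishes at this center, contradicting (P4).

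**Step 4: The two corners have the same value.** Fix a large $N$. By Step 3, $\Phi$ is locally constant on $Z$. Suppose $\Phi(S)\ne\Phi(S')$. Then $Z$ splits into disjoint compact sets
$$Z_1=\{\Phi=\Phi(S)\}\ni(-1,0),\qquad Z_2=Z\setminus Z_1\ni(1,0).$$
We finish with a standard winding number argument. The continuous map
$$\big(W-W_0,\ \operatorname{dist}(\cdot,Z_1)-\operatorname{dist}(\cdot,Z_2)\big)$$
does not vanish on the rectangle. Along the edge $u=0$, it goes from the negative vertical axis to the positive vertical axis within the closed left half-plane. Along the other edges, it returns within the closed right half-plane. Its winding number on the boundary is therefore $\pm1$, which is impossible for a map without zeros on the rectangle. $\square$

## D Proof of Theorem 2

**Step 1: Reduction to the hard-margin SVM.** Consider data sets in which no two coincident points have opposite labels. The hard-margin value $W_h$ is $4$ divided by the squared distance between the convex hulls of the two classes in the feature space. It is finite and continuous on these data sets.

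Let $S^N$ contain $N$ copies of each point of $S$. If $NC\ge W_h$, spreading the hard-margin multipliers over the copies gives an optimal L1-SVM solution. Further copies can receive multiplier zero. By assumption 1,
$$\Psi(S,s)=\Phi(S^N,s)$$
does not depend on such $N$. The function $\Psi$ satisfies assumption 1 for the hard-margin SVM. It also satisfies assumption 2, because $N$ can be chosen locally constant.

If L1-SVM on $S$ has a solution with $\xi=0$, that solution is optimal for the hard-margin SVM and, padded with zeros, for $S^N$. Then $W=W_h$ and $\Phi=\Psi$. It thus suffices to prove that $\Psi$ is a function of $(W_h,s)$, and from now on we use the hard-margin SVM.

Repeated points can be deleted by assumption 1. By Lemmas 2 and 3, it is enough to show that, for fixed $s_0$, $\Psi$ is level-constant at every regular $D$. As in Appendix A, we may assume that all points are support vectors and $l\ge3$.

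**Step 2: Moving one support vector.** For distinct $i,j,k$, define near $D$ the analytic vector field
$$X_{ijk}=a_k\frac\partial{\partial K_{ij}}-a_j\frac\partial{\partial K_{ik}}.$$
It preserves $W$ by (P1). Its integral curves change only distances from $x_i$. Each curve is therefore a family $S(t)$ in which $x_i(t)$ moves analytically and the other points stay fixed. With the points held fixed, define
$$r=\frac\partial{\partial s}\ln\left|\frac{a_jK_{ij}}{a_kK_{ik}}\right|\ \text{ at }s=s_0.$$
We claim that if $r\ne0$ at $S(0)$, then $t\mapsto\Psi(S(t),s_0)$ has derivative zero at $t=0$.

Let $f_{t,s}$ be the decision function of $S(t)$ at $s$, and put
$$g(t,s)=y_i\nabla f_{t,s}(x_i(t))\cdot x_i'(t).$$
From the definition of $X_{ijk}$, with all quantities evaluated on $S(t)$,
$$g(t,s)=y_i\frac s{s_0}\left(a_k(s_0)\frac{a_j(s)K_{ij}(s)}{K_{ij}(s_0)}-a_j(s_0)\frac{a_k(s)K_{ik}(s)}{K_{ik}(s_0)}\right).$$
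Hence $g(t,s_0)=0$, and $c:=\partial_sg(0,s_0)=y_ia_ja_kr\ne0$. Taylor's theorem gives, locally uniformly,
$$y_if_{t,s}(x_i(t'))=1+(t'-t)g(t,s)+O((t'-t)^2).$$
Put $s_\pm=s_0\pm\Lambda\varepsilon$, where $\Lambda$ is fixed so that $\Lambda c$ exceeds the constant in the $O$-term. For all small $\varepsilon\ne0$,
$$y_if_{0,s_+}(x_i(\varepsilon))>1,\qquad y_if_{\varepsilon,s_-}(x_i(0))>1.$$
Let $T_\varepsilon$ contain the fixed points and both $x_i(0)$ and $x_i(\varepsilon)$. By assumption 1,
$$\Psi(T_\varepsilon,s_+)=\Psi(S(0),s_+),\qquad\Psi(T_\varepsilon,s_-)=\Psi(S(\varepsilon),s_-).$$

Moreover, $\Psi(T_0,\cdot)=\Psi(S(0),\cdot)$, since $T_0$ only repeats a point. By assumption 2, the $s$-derivatives of
$$\Psi(T_\varepsilon,\cdot)-\Psi(S(0),\cdot)\qquad\text{and}\qquad\Psi(T_\varepsilon,\cdot)-\Psi(S(\varepsilon),\cdot)$$
tend to zero uniformly between $s_-$ and $s_+$. Each difference vanishes at one end of this interval, so both are $o(\varepsilon)$ at $s_0$. Subtracting them proves the claim.

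**Step 3: Removing the condition $r\ne0$.** Suppose $r$ vanishes on an open set, and choose a matrix in that set with $D_{ij}\ne D_{ik}$. Changing $s$ is equivalent to scaling $D$. Hence $a_jK_{ij}=c'a_kK_{ik}$ for $s$ near $s_0$, with a constant $c'\ne0$.

The solution of the linear system $Ka+be=y$, $e^Ta=0$ is analytic for all $s>0$, so it satisfies this identity for all $s$. As $s\to\infty$, we have $K\to I$ and $a\to y-(e^Ty/l)e$, which has no zero entry. But $K_{ij}/K_{ik}$ tends to $0$ or $\infty$, a contradiction.

Thus $r\ne0$ on a dense set. On an integral curve through such a point, $r$ is analytic and has only isolated zeros, so $\Psi$ is constant by Step 2. By continuity, $\Psi$ is constant on all local integral curves.

**Step 4: Spanning the level set.** In the tangent coordinates $a_ia_j\,\delta K_{ij}$, the space $\ker dW$ consists of the vectors with zero sum. The field $X_{ijk}$ is a nonzero multiple of the difference between the unit vectors for $\{i,j\}$ and $\{i,k\}$. Such differences span $\ker dW$.

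Choose a basis among these fields. By the inverse function theorem, composing their flows reaches a neighborhood of $D$ in its level set. Therefore $\Psi$ is level-constant at $D$. $\square$

## E Proof of Lemma 4

Put $q=2/(W_0-m\omega)$, so $0<q<\rho$. For large $N$, define $r$ by
$$\rho-r+\frac{r+\lambda}N=q.$$
Then $r\to\rho-q$ as $N\to\infty$, so $0<r<\rho$. Define $0<\delta<d$ by $e^{-2s\delta^2}=1-r$ and $e^{-2sd^2}=1-\rho$.

Use a new orthonormal vector for each symbol $e$ with a subscript below. Take $m$ single points $de_i$, half in each class. Put $p_\pm=\sqrt{d^2-\delta^2}\,e_\pm$, and take two clusters $p_\pm+\delta e_{\pm,j}$, $j=1,\dots,N$, with labels $\pm1$. These $m+2N$ points are affinely independent. The kernel equals $1-r$ between points of the same cluster and $1-\rho$ between all other distinct points. Every entry is at least $1-\rho$, so $R^2\le\rho$.

By symmetry, multipliers are equal within each cluster. Let $A_\pm$ be the cluster totals. When $e^Ta=0$, the objective of (1.1) is
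$$\sum_{i\text{ single}}\big(2\alpha_i-(\rho+\lambda)\alpha_i^2\big)+(2A_+-qA_+^2)+(2A_--qA_-^2).\tag{E.1}$$
Maximizing each term gives $\alpha_i=\min(\bar C,1/(\rho+\lambda))$ and $A_\pm=1/q$. This satisfies $e^Ta=0$, so it is optimal, and $W=m\omega+2/q=W_0$. For large $N$, the cluster points are free and $b=0$. For L1-SVM with $\rho C\ge1$, the single points have $y_if(x_i)=\rho\alpha_i=1$, so $\xi=0$.

At the cluster centers,
$$\pm f(p_\pm)=\frac1q\left(\sqrt{1-r}-\frac{1-\rho}{\sqrt{1-r}}\right)=\frac{\rho-r}{q\sqrt{1-r}}\ \longrightarrow\ \frac1{\sqrt{1-\rho+q}}>1.$$
Thus the data set is proper for large $N$.

Now leave out a positive single point. The objective still has the form (E.1). For any optimal $b$, the optimality conditions give
$$\alpha_i=\min\left(\bar C,\frac{\max(0,1-y_ib)}{\rho+\lambda}\right),\qquad A_\pm=\min\left(N\bar C,\frac{\max(0,1\mp b)}q\right).$$
If $b\ge0$, the negative multipliers have a strictly larger sum than the positive ones, because there is one more negative single point. This contradicts $e^Ta=0$, so $b<0$. The decision value at the omitted point is $(1-\rho)e^Ta+b=b<0$, and the point is misclassified. The same argument applies to each negative single point. Hence $loo\ge m$. $\square$

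## F Proof of Theorem 4

By Theorem 1, $\Phi=G(W,s)$ on proper data sets. These have $W\ge\|w\|^2>2$ by (5.1). It suffices to show that $G(\cdot,s)$ is locally constant on $(2,\infty)$.

Fix $s$ and $W_0>2$. Lemma 4, with $m=0$ and any $\rho\in(2/W_0,1)$, gives a proper data set of value $W_0$. It is regular because all its points are free. Apply the construction of Appendix A to it, with one choice of $k$. Near this base point, both $S_\zeta$ and $S_\zeta^+$ are proper, and $F_0(s,z)=G(W(z),s)$.

At $s+\epsilon h$, consider the difference between the optimal vectors $a$ for $S_\zeta^+$ and $S_\zeta$. It has zero sum and is supported on free indices of $S_\zeta^+$. In the expansion of (1.1) about the solution of $S_\zeta^+$, the linear term in this difference therefore vanishes. The quadratic term gives
$$W(S_\zeta^+,s+\epsilon h)-W(S_\zeta,s+\epsilon h)=\kappa(\zeta)h^2+O(h^3).$$
On the other hand, $\Phi(S_\zeta^+,\cdot)-\Phi(S_\zeta,\cdot)$ is twice differentiable at $s$ and vanishes on one side. It is thus $o(h^2)$.

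Let $\gamma_h(\zeta)$ consist of $s+\epsilon h$ and the solution of $S_\zeta$ at that parameter. Fix a tangent vector $\nu$ of $\mathcal A$ with $dW(\nu)=1$. Since $F_0$ is Lipschitz, we obtain
$$F_0\big(\gamma_h(\zeta)+h^2\kappa(\zeta)\nu\big)-F_0(\gamma_h(\zeta))=o(h^2)$$
for each $\zeta$. The left-hand side is $O(h^2)$ locally uniformly.

Multiply by $\psi(\zeta)/h^2$ for a test function $\psi$, and integrate. The result tends to zero by dominated convergence. The maps $\gamma_h$ converge smoothly to the identity, so we may substitute $\zeta'=\gamma_h(\zeta)$ and apply (A.4) with $\tau=h^2$. This gives
$$\int\psi\,\kappa\,\nu\cdot\nabla F_0=0.$$
Since $\kappa>0$, we have $\nu\cdot\nabla F_0=0$ almost everywhere. The Lipschitz function $F_0$ is therefore locally constant along $\nu$, so $G(\cdot,s)$ is constant near $W_0$. $\square$
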